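# An optimal inexact PGSOR iterative method for a class of well-preconditioned complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned generalized SOR (PGSOR) method for a complex symmetric system $(\tilde W+i\tilde T)u=\tilde b$ needs exact solves with $\tilde W$. We ask for the best possible convergence factor when only a preconditioner $P$ with $P\preceq\tilde W\preceq\kappa P$ and $-\eta P\preceq\tilde T\preceq\eta P$ is available. An averaged variant of PGSOR, with two real applications of $P^{-1}$ per iteration, attains the factor $(\sqrt{1+\chi^2}-1)/(\sqrt{1+\chi^2}+1)$, where $\chi>0$ solves $\chi^2=\eta\chi+\kappa-1$. For $1<\kappa\le 9/5$ we prove that no deterministic algorithm has a smaller worst-case factor, if real matrix-vector products are counted and the dimension is unrestricted. Optimality persists on the class defined by $\kappa$ and the PGSOR parameter $\xi\le1$, provided $\kappa$ is below an absolute constant. It fails for $\kappa>3$ and large $\eta$.

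**Keywords:** complex symmetric systems; GSOR method; inexact solves; optimal convergence factor; lower bounds

## 1. INTRODUCTION

We are concerned with the linear system
$$(W+iT)u=b,\qquad u=x+iy\in\mathbb C^n,\tag{1}$$
where $W$ and $T$ are real and symmetric, $W$ is positive definite and $T$ is positive semidefinite. Methods for (1) include the PMHSS iteration [1], the real-valued preconditioners compared in [2], and the GSOR iteration [3]. Hezari, Edalatpour and Salkuyeh [4] multiply (1) by $\omega-i$, with $\omega>0$, and obtain
$$\tilde Au\equiv(\tilde W+i\tilde T)u=\tilde b\equiv\tilde p+i\tilde q,\qquad \tilde W=\omega W+T,\quad \tilde T=\omega T-W.\tag{2}$$
GSOR applied to (2) is their PGSOR method,
$$\begin{cases}\tilde Wx^{(k+1)}=(1-\alpha)\tilde Wx^{(k)}+\alpha\tilde Ty^{(k)}+\alpha\tilde p,\\ \tilde Wy^{(k+1)}=(1-\alpha)\tilde Wy^{(k)}-\alpha\tilde Tx^{(k+1)}+\alpha\tilde q.\end{cases}\tag{3}$$
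Let $\xi$ be the spectral radius of $\tilde W^{-1}\tilde T$, and put
$$\varphi(t)=\frac{\sqrt{1+t^2}-1}{\sqrt{1+t^2}+1}.$$
It is shown in [4] that the best parameter is $\alpha=1-\varphi(\xi)$, with convergence factor $\varphi(\xi)$. For $\omega=1$ and for the optimal $\omega$ one has $\xi\le1$, so the factor is at most $\varphi(1)\approx0.172$.

This analysis assumes exact solves with $\tilde W$. Inner CG iterations are mentioned in [4] but not analysed. Suppose that we only have a symmetric positive definite preconditioner $P$ with
$$P\preceq\tilde W\preceq\kappa P,\qquad-\eta P\preceq\tilde T\preceq\eta P.\tag{4}$$
The value $\eta=\kappa\xi$ is always admissible. What then replaces $\varphi(\xi)$? Can inner iterations, Krylov acceleration, or mixing real and imaginary parts do better than one application of $P^{-1}$ per half-step?

The closest earlier results concern bilinearly coupled saddle point problems, which include the real form of (2). The methods of Kovalev et al. [5], Thekumparampil et al. [6], and Chen and Wei [7] need $O((\sqrt\kappa+\eta)\log(1/\epsilon))$ iterations. Zhang et al. [8] proved lower bounds of the same order for saddle point problems. These results leave a constant factor in the iteration count undetermined, and for a good preconditioner this constant is the whole question. Shugart and Altschuler [9] showed that such constants can improve when the two blocks of unknowns are treated differently.

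In this paper we determine the constant. For $\kappa>1$ and $\eta>0$ let
$$\chi=\frac{\eta+\sqrt{\eta^2+4(\kappa-1)}}2,\qquad\rho_*=\varphi(\chi).\tag{5}$$
Optimality below refers to deterministic algorithms, to the worst case over all dimensions, and to the number of real products with the pair $\tilde W,\tilde T$.

- An averaged PGSOR method attains the factor $\rho_*$ (Theorem 2.1).
- On the class (4) this factor is optimal for $\kappa\le9/5$ (Theorem 3.1). For every $\kappa$, no algorithm is asymptotically more than $1.62$ times faster (Corollary 3.1).
- On the smaller class described by $\kappa$ and $0<\xi\le1$, the factor $\rho_*$ with $\eta=\kappa\xi$ is optimal for $\kappa\le\kappa_0$, where $\kappa_0>1$ is an absolute constant that we do not compute (Theorem 3.2).
- For $\kappa>3$ and large $\eta$, the factor $\rho_*$ is not optimal (Theorem 3.3).

The averaging device is taken from accelerated primal-dual methods, in particular [6]. Building a matrix while the algorithm runs is the classical technique of Nemirovsky [10], also used in [8]. The usual step of rotating one fixed banded matrix does not suffice here, since a product with a pentadiagonal matrix can advance two coordinates at once. The new ingredients are a family of matrices whose structure adapts to the algorithm, and an indefinite Lyapunov function common to the whole family.

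We write $X\preceq Y$ if $Y-X$ is positive semidefinite, $\|\cdot\|$ for the Euclidean norm, and $\|u\|_P=(u^HPu)^{1/2}$. Throughout, $\delta=\kappa-1$.

Section 2 presents the method, and Section 3 treats its optimality. Section 4 gives numerical values, and Section 5 concludes.

## 2. THE AVERAGED PGSOR ITERATIVE METHOD

We replace $\tilde W$ by $P$ in (3) and apply the defect $\tilde W-P$ to a running average of the iterates.

**The averaged PGSOR method.** Set $x^{(0)}=y^{(0)}=\hat x^{(0)}=\hat y^{(0)}=0$. For $k=0,1,\dots$ compute
$$\begin{cases}x^{(k+1)}=(1-\alpha)x^{(k)}+\alpha\big[\hat x^{(k)}+P^{-1}(\tilde p-\tilde W\hat x^{(k)}+\tilde Ty^{(k)})\big],\\ y^{(k+1)}=(1-\alpha)y^{(k)}+\alpha\big[\hat y^{(k)}+P^{-1}(\tilde q-\tilde W\hat y^{(k)}-\tilde Tx^{(k+1)})\big],\\ \hat x^{(k+1)}=(1-\alpha)\hat x^{(k)}+\alpha x^{(k+1)},\qquad \hat y^{(k+1)}=(1-\alpha)\hat y^{(k)}+\alpha y^{(k+1)}.\end{cases}\tag{6}$$
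The approximate solution is $\hat u^{(k)}=\hat x^{(k)}+i\hat y^{(k)}$.

**Remark 2.1.** For $P=\tilde W$, the first two lines of (6) are (3). Each half-step needs one real application of $P^{-1}$ and the products of $\tilde W$ and $\tilde T$ with the new iterate. Products with the averages follow by linearity.

**Theorem 2.1.** *Let (4) hold with $\kappa\ge1$ and $\eta>0$, and let $\alpha=1-\rho_*=2/(1+\sqrt{1+\chi^2})$. Then*
$$\|\hat u^{(k)}-u\|_P\le\sqrt\kappa\,(k+2)\,\rho_*^{\,k-1/2}\,\|u\|_P,\qquad k\ge0.$$

*Proof.* After a congruence we may assume $P=I$. Write $\rho=\rho_*$, so that $\alpha/\sqrt\rho=2/\chi$. Set $\hat x^{(-1)}=\hat y^{(-1)}=0$ and define
$$\hat x^{(k)}-x=\rho^kX_k,\quad \hat y^{(k)}-y=\rho^{k+1/2}Y_k,\quad \dot X_k=X_k-X_{k-1},\quad\dot Y_k=Y_k-Y_{k-1}.$$
Then $x^{(k)}-x=\rho^k\dot X_k/\alpha$ and $y^{(k)}-y=\rho^{k+1/2}\dot Y_k/\alpha$. With $K=(\tilde W-I)/\chi^2$ and $G=\tilde T/\chi$, the iteration becomes
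$$\dot X_{k+1}-\dot X_k+4KX_k=2G\dot Y_k,\qquad \dot Y_{k+1}-\dot Y_k+4KY_k=-2G\dot X_{k+1}.\tag{7}$$
Take inner products with $\dot X_{k+1}+\dot X_k$ and $\dot Y_{k+1}+\dot Y_k$, respectively, and add. This shows that
$$\mathcal E=\|\dot X_k\|^2+\|\dot Y_k\|^2+4X_k^TKX_{k-1}+4Y_k^TKY_{k-1}+2\dot X_k^TG\dot Y_k$$
does not depend on $k$. We have $\mathcal E=Z_k^T\mathcal HZ_k$, where
$$Z_k=(\dot X_k;\dot Y_k;X_k+X_{k-1};Y_k+Y_{k-1}),\qquad \mathcal H=\begin{bmatrix}I-K&G\\G&I-K\end{bmatrix}\oplus K\oplus K.$$
Since $K\succeq0$ and $\|K\|+\|G\|\le\delta/\chi^2+\eta/\chi=1$, the matrix $\mathcal H$ is positive semidefinite. For a real unit vector $d$, equation (7) gives
$$\tfrac12d^T(X_{k+1}-X_{k-1})=(d;0;-d;0)^T\mathcal HZ_k,\qquad \tfrac12d^T(Y_{k+1}-Y_{k-1})=(0;d;0;d)^T\mathcal HZ_{k+1}.$$
Both test vectors have $\mathcal H$-seminorm one. By the Cauchy–Schwarz inequality, $\|X_{k+1}-X_{k-1}\|$ and $\|Y_{k+1}-Y_{k-1}\|$ are at most $2\sqrt{\mathcal E}$. Summing, we obtain
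$$\|\hat u^{(k)}-u\|\le\rho^k\big(\|u\|+(k+1)\sqrt{(1+\rho)\mathcal E}\big).$$
At $k=0$ we find
$$\mathcal E=\alpha^2\big(x^T\tilde Wx+y^T\tilde Wy/\rho+2x^TGy/\sqrt\rho\big)\le\alpha^2\kappa(1+1/\rho)\|u\|^2.$$
The assertion follows because $\alpha(1+\rho)\le1$. $\square$

## 3. OPTIMALITY OF THE AVERAGED PGSOR METHOD

An *$N$-step algorithm* is given $P$, $\tilde b$ and the parameters of the class. It chooses real vectors $\psi_1,\dots,\psi_N$ one after another, receives $\tilde W\psi_j$ and $\tilde T\psi_j$ after each choice, and returns a vector $\hat u$. Its choices are arbitrary deterministic functions of the information received.

This covers every deterministic method that applies $P^{-1}$ to $N$ real vectors and multiplies only linear combinations of the results by $\tilde W$ and $\tilde T$. Examples are preconditioned Krylov methods, and PGSOR with inner PCG under any stopping rule, started from zero. A complex vector counts as two real vectors.

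Let $\mathcal B(\kappa,\eta)$ be the class of systems of any dimension that satisfy (4). Let $\mathcal S(\kappa,\xi)$ be the class defined by
$$P\preceq\tilde W\preceq\kappa P,\qquad-\xi\tilde W\preceq\tilde T\preceq\xi\tilde W.$$
Then $\mathcal B(\kappa,\xi)\subset\mathcal S(\kappa,\xi)\subset\mathcal B(\kappa,\kappa\xi)$. For $\omega=1$, the class $\mathcal S(\kappa,1)$ corresponds exactly to semidefinite $W,T$ with $P\preceq W+T\preceq\kappa P$.

For a given class, let $e_N$ be the infimum over $N$-step algorithms of the worst relative error $\|\hat u-u\|_P/\|u\|_P$, and put
$$\rho_{\rm opt}=\limsup_{N\to\infty}e_N^{2/N}.$$
An iteration of (6) takes two steps, so $\rho_{\rm opt}\le\rho_*$ on $\mathcal B(\kappa,\eta)$.

We now construct the difficult systems, for $\kappa>1$ and $\eta\ge0$. Define $0<z_2\le z<1$ by
$$\frac{2z}{1-z^2}=\chi,\qquad\frac{2z_2}{1-z_2^2}=\chi-\eta=\frac\delta\chi .$$
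Then $z^2=\rho_*$. With $\mu=zz_2$, $\nu=z-z_2$ and $\theta=1/((1-z^2)(1-z_2^2))$, we have
$$\theta\big((1-\mu)^2-\nu^2\big)=1,\quad4\theta\mu=\delta,\quad\theta\big((1+\mu)^2-\nu^2\big)=\kappa,\quad2\theta\nu(1+\mu)=\eta.\tag{8}$$

Let $f_0,g_0,g_1,\dots,g_L$ be real orthonormal vectors. For $k=1,\dots,L$, choose $c_k\ge0$ and $s_k\in\mathbb R$ with $c_k^2+s_k^2=1$, and set
$$v_k=c_kf_{k-1}+s_kg_{k-1},\quad f_k=-s_kf_{k-1}+c_kg_{k-1},\quad m_k=v_k+\mu g_k,\quad\ell_k=m_k+i\nu g_{k-1}.$$
The space $\mathcal V_j=\operatorname{span}\{f_j,g_j,\dots,g_L\}$ also has the orthonormal basis $v_{j+1},\dots,v_L,f_L,g_L$. We denote its orthogonal projector by $\Pi_j$. Take $P=I$ and
$$\begin{aligned}\tilde W&=\theta\Big[(1-\nu^2)I+\sum_{k=1}^L(m_km_k^T-v_kv_k^T)\Big],\\ \tilde T&=\theta\sum_{k=1}^L\big[\nu(g_{k-1}m_k^T+m_kg_{k-1}^T)+D_k\big].\end{aligned}\tag{9}$$
Here $D_k$ is a real symmetric matrix with range in $\operatorname{span}\{f_{k-1},g_{k-1},g_k\}$, determined by these three vectors and by $(c_k,s_k)$. Nonzero $D_k$ are needed only for Theorem 3.2. The right-hand side is $\tilde b=\theta b_0$, where $b_0\neq0$ is a complex combination of $f_0$ and $g_0$.

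**Lemma 3.1.** *The matrices (9) satisfy $I\preceq\tilde W\preceq\kappa I$, and $\|\tilde T\|\le\eta$ if all $D_k=0$. Moreover, there are vectors $r_j=a_jf_j+\beta_jg_j$, $0\le j\le L$, such that*
$$r_0=b_0+\nu^2(f_0^Tu)f_0,\qquad r_k=Q_k(r_{k-1}-iD_ku),\qquad Q_k=I-\frac{\ell_kv_k^T}{1+i\nu s_k},\tag{10}$$
$$\|\Pi_ju\|\le\theta\|r_j\|,\qquad\|r_L\|\le\|\Pi_Lu\|.\tag{11}$$
*If $b_0=f_0$, then $|a_0|\ge1$ and $\beta_0=0$.*

*Proof.* Complete $v_1,\dots,v_L$ to an orthogonal matrix $V$, and let $M=V+\mu[g_1,\dots,g_L,0,\dots,0]$. Then $\tilde W=\theta(MM^T-\nu^2I)$, and the singular values of $M$ lie in $[1-\mu,1+\mu]$. The bounds on $\tilde W$ and $\tilde T$ follow from (8).

The space $\mathcal V_0$ is invariant under $\tilde A$, so it contains $u$. Expanding the identity in the two bases of $\mathcal V_0$ shows that $\theta^{-1}\tilde A=A_0-\nu^2f_0f_0^T$ on this space, where
$$A_j=\sum_{k>j}(\ell_k\ell_k^T+iD_k)+f_Lf_L^T+(1-\nu^2)g_Lg_L^T.$$
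Put $r_j=A_ju\in\mathcal V_j$. Then $r_0$ is as stated, and
$$r_k=r_{k-1}-iD_ku-(\ell_k^Tu)\ell_k.$$
By induction $r_k$ is orthogonal to $g_{k+1},\dots,g_L$, so it is a combination of $f_k$ and $g_k$. In particular $v_k^Tr_k=0$. Since $v_k^T\ell_k=1+i\nu s_k$, this gives (10).

The singular value argument, applied in $\mathcal V_j$, gives
$$\operatorname{Re}A_j\succeq\big((1-\mu)^2-\nu^2\big)\Pi_j=\theta^{-1}\Pi_j.$$
This proves the first inequality in (11), and the second follows from the form of $A_L$. Finally, if $b_0=f_0$, then $\theta\operatorname{Re}f_0^Tu=u^H\tilde Wu\ge0$, so $|a_0|\ge1$. $\square$

**Lemma 3.2.** *Fix $f_0,g_0,b_0$ in dimension $n=2N+6$. For every $N$-step algorithm there is a system (9), with $L=N+2$, on which*
$$\frac{\|\hat u-u\|}{\|u\|}\ge\frac{\|r_L\|}{\theta\|b_0\|}.$$

*Proof.* When the algorithm presents $\psi_j$, choose $(c_j,s_j)$ so that $f_j^T\psi_j=0$. Choose $g_j$ orthogonal to $f_0,g_0,\dots,g_{j-1}$ and to $\psi_1,\dots,\psi_j$. Answer with the matrices (9), with the sums truncated at $k=j$.

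After the algorithm returns $\hat u$, take $s_{N+1}=s_{N+2}=0$. Choose orthonormal $g_{N+1},g_{N+2}$ orthogonal to all previous vectors and to $\operatorname{Re}\hat u$ and $\operatorname{Im}\hat u$.

By construction $\psi_j\perp\mathcal V_j$. Hence the terms with $k>j$ annihilate $\psi_j$, and all answers are correct for the final matrices. Since $f_L=g_{N+1}$, we have $\Pi_L\hat u=0$, so $\|\hat u-u\|\ge\|r_L\|$ by (11). Also $\|u\|\le\|\tilde b\|$, because $\tilde W\succeq I$. $\square$

The algorithm therefore controls the numbers $s_k$, and we must bound $r_L$ from below for all of them. We drop the index $k$ from $c_k,s_k$. In coordinates, $Q_k(af_{k-1}+\beta g_{k-1})=a'f_k+\beta'g_k$, where
$$\tilde\beta=\beta-i\nu w,\qquad w=ca+s\tilde\beta,\qquad a'=-sa+c\tilde\beta,\qquad\beta'=-\mu w.\tag{12}$$
Thus $w=(ca+s\beta)/(1+i\nu s)$. Since $(w,a')$ is a rotation of $(a,\tilde\beta)$,
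$$|a'|^2=|a|^2+|\tilde\beta|^2-|w|^2,\qquad\operatorname{Im}(a'\overline{\beta'})=\mu\operatorname{Im}(a\overline{\tilde\beta}).\tag{13}$$
For $\eta>0$ define
$$\Phi(a,\beta)=|a|^2-\frac{|\beta|^2}\mu+\frac4\nu\operatorname{Im}(a\bar\beta),\qquad \gamma=\frac{1+z^2}{1-z^2}\max\Big\{\frac{z_2}{z+z_2},\ \frac{4\mu}{1+z^2-2\mu}\Big\}.$$

**Lemma 3.3.** *If $\eta>0$ and $\gamma\le1$, then (12) implies, for all $c\ge0$ and $s$ with $c^2+s^2=1$,*
$$\Phi(a',\beta')-z^2\Phi(a,\beta)\ge\tfrac18(1-\sqrt\gamma)(1-z^2)\,s^2\,(|a|^2+|\beta|^2).$$

*Proof.* Put $h=\beta+iz_2w$. Then
$$\tilde\beta=h-izw,\qquad\mu\tilde\beta-z^2\beta=-z\nu h,\qquad(1+isz)w=ca+sh.$$
By (13), the three terms of $\Phi$ contribute to the left-hand side $E$ as follows:
$$\begin{aligned}|a'|^2-z^2|a|^2&=(1-z^2)(|a|^2-|w|^2)+|h|^2+2z\operatorname{Im}(w\bar h),\\ (z^2|\beta|^2-|\beta'|^2)/\mu&=(z/z_2)|h|^2+2z\operatorname{Im}(w\bar h),\\ (4/\nu)\operatorname{Im}(a'\overline{\beta'}-z^2a\bar\beta)&=-4z\operatorname{Im}(a\bar h).\end{aligned}$$
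Let $\Delta=1+s^2z^2$ and substitute $w=(ca+sh)(1-isz)/\Delta$. This gives
$$\Delta E=\mathsf A|a|^2+\mathsf B|h|^2-2(1+z^2)cs\operatorname{Re}(a\bar h)-4z(\Delta-c)\operatorname{Im}(a\bar h),$$
where
$$\mathsf A=(1-z^4)s^2,\qquad\mathsf B=c^2\,\frac{z+z_2}{z_2}+s^2\,\frac z{z_2}(1+z^2-2\mu).$$
Since $0\le\Delta-c\le\Delta-c^2=(1+z^2)s^2$, the two cross terms together have modulus at most $2\mathsf C|a||h|$, where
$$\mathsf C^2=(1+z^2)^2s^2(c^2+4z^2s^2)\le\gamma\,\mathsf A\mathsf B.$$
The last inequality follows by comparing $c^2+4z^2s^2$ with $\mathsf B$ term by term. Hence
$$\Delta E\ge(1-\sqrt\gamma)(\mathsf A|a|^2+\mathsf B|h|^2).$$
Now $\Delta\le2$, and both $\mathsf A$ and $\mathsf B$ are at least $(1-z^2)s^2$. Finally, $|\beta|\le|h|+|w|$ and $|w|^2\le|a|^2+|h|^2$ give $|a|^2+|\beta|^2\le4(|a|^2+|h|^2)$. $\square$

We can now prove the main result.

**Theorem 3.1.** *Let $1<\kappa\le9/5$ and $\eta>0$. On the class $\mathcal B(\kappa,\eta)$ we have*
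$$e_N\ge\frac{z-z_2}{\theta(z+z_2)}\,\rho_*^{\,N/2+1}\qquad\text{for all }N.\tag{14}$$
*Consequently $\rho_{\rm opt}=\rho_*$.*

*Proof.* The condition $\gamma\le1$ amounts to $2\mu\le1-z^2$ together with
$$\frac{4\mu}{1-z^2}+\frac{2\mu}{1+z^2}=\delta(1-z_2^2)+\frac{2z}{1+z^2}\,z_2\le1.\tag{15}$$
The former follows from (15). We verify (15) for $\delta\le4/5$ in three cases.

*Case I:* $z\le1/2$. The expression is at most $\frac45(1+z_2-z_2^2)\le1$.

*Case II:* $z^2\ge1/3$. The second term is at most a quarter of the first, so the sum is at most $\frac54\delta\le1$.

*Case III:* $1/2<z<1/\sqrt3$. Here $\chi>4/3$, so $z_2<\delta/(2\chi)<3/10$. Also $2z/(1+z^2)<7/8$. The expression is at most $\frac45(1-z_2^2)+\frac78z_2$, which increases on $[0,3/10]$ and equals $0.9905$ at the right endpoint.

Apply Lemma 3.2 with $b_0=f_0$ and $D_k=0$. Lemmas 3.1 and 3.3 give $\Phi(a_L,\beta_L)\ge z^{2L}$. On the other hand, maximizing over $\beta$ shows that
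$$\Phi(a,\beta)\le\Big(1+\frac{4\mu}{\nu^2}\Big)|a|^2=\Big(\frac{z+z_2}{z-z_2}\Big)^2|a|^2.$$
Thus $\|r_L\|\ge z^{N+2}(z-z_2)/(z+z_2)$, which proves (14). Theorem 2.1 supplies the matching upper bound on $\rho_{\rm opt}$. $\square$

**Corollary 3.1.** *For all $\kappa>1$ and $\eta>0$, the class $\mathcal B(\kappa,\eta)$ satisfies*
$$\rho_*^{\,(1+\sqrt5)/2}\le\rho_{\rm opt}\le\rho_*.$$

*Proof.* Theorem 3.1, applied to the subclass $\mathcal B(\min\{\kappa,9/5\},\eta)$, gives $\rho_{\rm opt}\ge\varphi(\eta)$.

Next use the construction for $\mathcal B(\kappa,0)$ with $b_0=f_0-ig_0$ and $D_k=0$. There $\nu=0$ and $\mu=\varphi(\sqrt\delta)$, and (13) gives $\operatorname{Im}(a_L\bar\beta_L)=\mu^L$. Hence $\|r_L\|^2\ge2\mu^L$, and Lemma 3.2 yields $\rho_{\rm opt}\ge\varphi(\sqrt\delta)$.

By (5), $\chi\le\frac{1+\sqrt5}2\max\{\eta,\sqrt\delta\}$. The result follows from $-\ln\varphi(t)=2\operatorname{arsinh}(1/t)$ and the concavity of $\operatorname{arsinh}$ on $[0,\infty)$. $\square$

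We turn to $\mathcal S(\kappa,\xi)$ and put $\eta=\kappa\xi$. The matrices used so far need not satisfy $\pm\tilde T\preceq\xi\tilde W$, so we correct them by terms of order $\delta s_k^2$. For a real vector $d$, let $\mathsf f,\mathsf g,\mathsf v,\mathsf f',\mathsf g'$ be its inner products with $f_{k-1},g_{k-1},v_k,f_k,g_k$. Define $D_k$ by
$$\theta\,d^TD_kd=\eta\delta\big[(1-c)(\mathsf f\mathsf g-\mathsf f'\mathsf g')-2s^2\,\mathsf v\mathsf g\big].\tag{16}$$

**Lemma 3.4.** *There is an absolute constant $\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $\xi>0$, the system given by (9) and (16) belongs to $\mathcal S(\kappa,\xi)$.*

*Proof.* Both matrices leave $\mathcal V_0$ invariant, and $\tilde T$ vanishes on its orthogonal complement. It therefore suffices to consider real $d\in\mathcal V_0$. Write $\mathsf f_j=f_j^Td$, $\mathsf g_j=g_j^Td$ and $n_j=\mathsf f_j^2+\mathsf g_j^2$. Put $\tau=\delta+\mu/(1+\mu)$. Since $\mu\le\delta/4$, we have $\delta\le\tau\le5\delta/4$.

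Using $c\mathsf f=\mathsf v-s\mathsf g$ and $c\mathsf f'=\mathsf g-s\mathsf v$, and telescoping $\mathsf f\mathsf g-\mathsf f'\mathsf g'$, we get
$$\eta^{-1}d^T\tilde Td=\sum_k\big[(1-\tau)\mathsf v\mathsf g+\tau\mathsf g\mathsf g'+\delta s(\mathsf g^2-\mathsf v\mathsf g')-2\delta s^2\mathsf v\mathsf g\big]+\delta(\mathsf f_0\mathsf g_0-\mathsf f_L\mathsf g_L).$$
From (8), (9) and the two bases of $\mathcal V_0$,
$$d^T\tilde Wd=\kappa\|d\|^2-\frac\delta4\Big[\sum_k(\mathsf v-\mathsf g')^2+(1+\mu)n_0+n_L\Big],$$
$$2\|d\|^2=\sum_k\big[(1-\tau)\mathsf v^2+\mathsf g^2+\tau\mathsf g'^2\big]+(1-\tau)n_L+\mathsf f_0^2+\mathsf g_L^2+\tau n_0.$$
For small $\delta$ it follows that
$$\frac{d^T\tilde Wd}\kappa\mp\frac{d^T\tilde Td}\eta\ge\sum_k\Lambda_k+\Big[\frac12\mathsf f_0^2+\frac\delta8\mathsf g_0^2\mp\delta\mathsf f_0\mathsf g_0\Big]+\Big[\frac14n_L\pm\delta\mathsf f_L\mathsf g_L\Big],$$
and both brackets are nonnegative. Here, with $X=\mathsf v\mp\mathsf g$, $Y=\mathsf g'\mp\mathsf g$ and $Z=s\mathsf g$,
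$$\begin{aligned}\Lambda_k&=\frac{1-\tau}2X^2+\frac\tau2Y^2-\frac\delta4(X-Y)^2+\delta\big[Z(X+Y)+2Z^2\pm sX(Y+2Z)\big]\\ &\ge\frac14X^2+\delta\Big(\frac14Y^2+YZ+2Z^2\Big)-3\delta|X|(|Y|+|Z|)\\ &\ge\delta\Big(\frac14Y^2+YZ+2Z^2\Big)-9\delta^2(|Y|+|Z|)^2.\end{aligned}$$
The form $\frac14Y^2+YZ+2Z^2$ is positive definite, so $\Lambda_k\ge0$ for small $\delta$. Hence $\pm\tilde T\preceq(\eta/\kappa)\tilde W=\xi\tilde W$. $\square$

**Theorem 3.2.** *There is an absolute constant $\kappa_0>1$ such that, for $1<\kappa\le\kappa_0$ and $0<\xi\le1$, the bound (14) with $\eta=\kappa\xi$ holds on $\mathcal S(\kappa,\xi)$. On this class, therefore,*
$$\rho_{\rm opt}=\varphi\Big(\tfrac12\big(\kappa\xi+\sqrt{\kappa^2\xi^2+4(\kappa-1)}\big)\Big).$$

*Proof.* We write $C$ for absolute constants. Since $\chi\le\kappa+\sqrt\delta$ and $\varphi(1)<1/5$, for small $\delta$ we have $z^2\le1/5$, $\theta\le2$ and $\gamma\le3/4$, uniformly in $\xi$. Apply Lemma 3.2 with $b_0=f_0$ and the matrices (16). The resulting system is admissible by Lemma 3.4.

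From $1-c\le s^2$ and (8) we get $\|D_k\|\le C\nu\delta s_k^2$. Since $D_ku=D_k\Pi_{k-1}u$, relations (10) and (11) show that
$$r_k=Q_kr_{k-1}+d_k,\qquad\|d_k\|\le C\nu\delta s_k^2\|r_{k-1}\|.$$
The coordinates of $Q_kr_{k-1}$ satisfy $|a'|\le C\|r_{k-1}\|$ and $|\beta'|\le\mu\|r_{k-1}\|$. Using $\delta=4\theta\mu$, we obtain
$$|\Phi(a_k,\beta_k)-\Phi(a',\beta')|\le C\Big(\frac{\|r_{k-1}\|\|d_k\|}\nu+\frac{\|d_k\|^2}\nu+\frac{\|d_k\|^2}\mu\Big)\le C\delta s_k^2\|r_{k-1}\|^2.$$
For small $\delta$ this is no larger than the surplus in Lemma 3.3. Hence $\Phi(a_k,\beta_k)\ge z^2\Phi(a_{k-1},\beta_{k-1})$, and the proof ends as for Theorem 3.1. $\square$

Some restriction on $\kappa$ is necessary. To show this we drive a real recurrence by a time-harmonic right-hand side, a device known from time-domain Helmholtz solvers [11].

**Theorem 3.3.** *If $(\kappa-3)\chi^2>(\kappa-1)^2$, then $\rho_{\rm opt}<\rho_*$ on $\mathcal B(\kappa,\eta)$. For each $\kappa>3$ this applies to all sufficiently large $\eta$.*

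*Proof.* Assume $P=I$. Take $\lambda=\chi-h$ with small $h>0$, so that $S:=\delta+\eta\lambda>\lambda^2$. Define
$$\varepsilon=\Big(\frac{S-\lambda^2}{(S+1)(S+\delta^2)}\Big)^{1/2},\quad t_0=(\delta-1)\varepsilon,\quad t_1=(S+1)\varepsilon,\quad\zeta_*=\frac{\delta t_1+i\lambda}S.$$
For small $h$ we have $t_0,t_1\in(0,1)$. Consider the real matrix polynomial
$$F(\zeta)=(\zeta-t_0)\big[(S\zeta-\delta t_1)I-\lambda\tilde T\big]+\big[(t_0+t_1)\zeta-1-t_0t_1\big](\tilde W-I).$$
Comparing real and imaginary parts gives $(t_0+t_1)\zeta_*-1-t_0t_1=i\lambda(\zeta_*-t_0)$. Therefore
$$F(\zeta_*)=i\lambda(\zeta_*-t_0)\tilde A.$$
For a complex unit vector $d$, put $w=d^H\tilde Wd$ and $t=d^H\tilde Td$. Then
$$\frac{d^HF(\zeta)d}{(\zeta^2-1)(\zeta-t_0)}=\frac{w-1}{\zeta-t_0}+\sum_\pm\frac{(1\mp t_1)(\kappa-w)+\lambda(\eta\mp t)}{2(\zeta\mp1)}.$$
The three residues are nonnegative and have sum $S$. For $\zeta\notin[-1,1]$, the numbers $1/(\zeta-t_0)$ and $1/(\zeta\mp1)$ lie in an open half-plane bounded by a line through zero. Thus $F(\zeta)^{-1}$ exists and is bounded on compact subsets of $\mathbb C\setminus[-1,1]$, uniformly over the class.

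Write $\zeta_*=\frac12(\sigma^{-1}e^{i\vartheta}+\sigma e^{-i\vartheta})$ with $0<\sigma<1$ and $0<\vartheta<\pi$. Let $(\mathcal M\psi)_k=\frac12(\sigma^{-1}\psi_{k+1}+\sigma\psi_{k-1})$. Starting from $\psi_{-3}=\dots=\psi_0=0$, solve
$$(F(\mathcal M)\psi)_k=\operatorname{Re}\big(i\lambda(\zeta_*-t_0)e^{ik\vartheta}\tilde b\big),\qquad k\ge-1.$$
The leading coefficient of $F$ is $SI$, so each new real vector $\psi_{k+2}$ costs one step.

The sequence $\operatorname{Re}(e^{ik\vartheta}u)$ solves the same recurrence. Let $d_k$ be the difference of the two sequences. Its generating function $\sum_{k\ge-3}d_ks^{k+3}$ equals
$$\Big[s^2F\big(\tfrac12((\sigma s)^{-1}+\sigma s)\big)\Big]^{-1}$$
times a cubic polynomial with coefficients $O(\|u\|)$, and it is analytic for $|s|<1/\sigma$. Cauchy's estimate gives $\|d_k\|=O(\sigma_1^k\|u\|)$ for every $\sigma_1>\sigma$, uniformly over the class. Since $\sin\vartheta\ne0$, two consecutive vectors $\psi_k$ determine $u$ to the same order. Hence $\rho_{\rm opt}\le\sigma^2$.

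Finally, $\sigma<z$ exactly when $\zeta_*$ lies outside the ellipse with semi-axes $\sqrt{1+\chi^2}/\chi$ and $1/\chi$. Using $S-\lambda^2=h(\chi^2+\delta)/\chi+O(h^2)$, we find
$$\frac{(\operatorname{Re}\zeta_*)^2}{1+\chi^2}+(\operatorname{Im}\zeta_*)^2-\frac1{\chi^2}=\frac{\delta h}{\chi^5}\cdot\frac{(\delta-2)\chi^2-\delta^2}{\chi^2+\delta^2}+O(h^2).$$
By hypothesis this is positive for small $h$. $\square$

## 4. NUMERICAL EXAMPLES

The values in this section come from the formulas above, not from computer experiments. We take $\omega=1$ and $\eta=\kappa$, which is valid for every system (1) with $P\preceq W+T\preceq\kappa P$. A symmetric multigrid cycle whose error propagation matrix has spectrum in $[0,\epsilon]$ gives $\kappa=1/(1-\epsilon)$ after scaling. Thus $\kappa\le9/5$ corresponds to $\epsilon\le4/9$.

For comparison, consider the plain inexact method, in which (3) is written in residual correction form and $\tilde W^{-1}$ is replaced by $P^{-1}$. For scalars $P=1$, $\tilde W=w$ and $\tilde T=t$, its eigenvalues satisfy
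$$(\lambda-1+\alpha w)^2+\alpha^2t^2\lambda=0.$$
Suppose its worst-case factor is $r<1$. The choice $(w,t)=(1,0)$ forces $\alpha\ge1-r$. For $(w,t)=(\kappa,\eta)$, the product of the roots is at most $r^2$ and the polynomial is nonnegative at $-r$. Hence $1+r-\alpha\kappa\ge\alpha\eta\sqrt r$. For every $\alpha$, therefore, $r$ is at least the root $r_0\in(0,1)$ of
$$\frac{1+r_0}{1-r_0}=\kappa+\eta\sqrt{r_0}.$$

**Table I.** Worst-case convergence factors per two real applications of $P^{-1}$.

| $\kappa$ | 1 | 1.1 | 1.25 | 1.5 | 1.8 |
|---|---|---|---|---|---|
| Plain inexact PGSOR, lower bound $r_0$ | 0.172 | 0.243 | 0.325 | 0.425 | 0.511 |
| Averaged PGSOR, $\rho_*$ | 0.172 | 0.216 | 0.270 | 0.343 | 0.410 |

For $\kappa=\eta=1.5$, the estimate in [6, Theorem 2], which also covers nonlinear problems, guarantees a factor of about $0.91$ at the same cost.

## 5. CONCLUDING REMARKS

The formulas of [4] for the PGSOR parameter and convergence factor carry over to inexact solves if the defect $\tilde W-P$ is applied to a running average and $\xi$ is replaced by $\chi$. On the class (4) with $1<\kappa\le9/5$, no deterministic algorithm improves the resulting worst-case factor. In particular, inner iterations and Krylov acceleration cannot improve it.

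The largest $\kappa$ up to which this optimality holds for all $\eta$ lies between $9/5$ and $3$, and we have not determined it. An explicit value of $\kappa_0$ in Theorem 3.2 and the case of randomized algorithms also remain open.
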